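# APPROXIMATING NONLINEAR ELECTRIC NETWORKS BY A FEW TREES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that every undirected network with $n$ vertices and arbitrary convex edge costs is approximated, at any prescribed budget, by $O(\log^6 n)$ tree networks. No demand costs more in any of the trees than in the network. Conversely, if every tree routes a demand within the budget, then so does the network after the demand is divided by $O(\log^5 n)$. The bounds do not depend on the costs or on the number of commodities. This extends Räcke's tree approximation from capacities to minimum-cost flows, $\ell_p$ flows and all symmetric monotone resistors. For Ohmic resistors we obtain the optimal loss: every electric network kernel is spectrally within a factor $O(\log n)$ of an average of $O(\log^2 n)$ tree kernels that it dominates, and the hypercube requires a factor $\Omega(\log n)$.

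**Key words:** *nonlinear network, electric network kernel, tree metric, congestion approximator, laminar convex function, support vector machine (SVM)*

**Mathematics Subject Classification:** *90C35, 05C21, 68T05*

## 1 Introduction

A network with convex edge costs is described by the least cost $W(\xi)$ of routing a demand $\xi$. Capacities, lengths and resistances are three choices of edge cost. On a tree the flow is forced, so that $W$ is an explicit sum. On a general graph, each value of $W$ requires solving an optimization problem.

Hirai, Murota and Rikitoku [12] used the function $W$ of a resistive network to define an SVM kernel. They observed that this kernel is expensive in general, and singled out trees and hypercubes as tractable cases. For capacities they could handle every graph, because the Gomory–Hu tree [7] represents all pairwise minimum cuts. This contrast raises a question. Can electric networks, linear or nonlinear, also be reduced to trees, for all demands at once?

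The answer is well understood for two kinds of cost. For capacities, Räcke [19] showed that one tree approximates all multicommodity demands within $O(\log^3 n)$; the factor was improved in [11]. For lengths, random trees overestimate the cost by $O(\log n)$ in expectation [2], [5]. Cost estimates in these two cases are the basis of fast first-order flow algorithms [21].

Less is known for other costs. Single trees have been used to precondition resistive networks, with a loss that can be polynomial in $n$ [15]. For $\ell_p$ flows there are oblivious routing schemes [4], which bound the cost from above, and adaptive recursive preconditioners [13]. When capacities and lengths are both present, there are hop-constrained routing schemes [6] and hierarchical decompositions with subpolynomial loss [10]. To our knowledge, no approximation by polylogarithmically many trees with polylogarithmic loss was known for capacitated minimum-cost flow or for general $\ell_p$ flow.

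Here we prove such an approximation for all convex costs. The main obstacle is that a nonlinear network has a different geometry at each voltage. We therefore use a grid of metrics, indexed by voltage and by energy, and choose them all by one minimization. A discrete Stokes formula on this grid then decomposes every potential into functions on a few fixed trees.

For Ohmic resistors, a separate argument based on heat flow gives the best possible order of the loss. It follows that SVM on any resistive network can be run with an average of a few tree kernels, at the price of a factor $O(\sqrt{\log n})$ in the margin. Both results are existence theorems; we do not bound the time needed to find the trees.

Section 2 reviews nonlinear networks and shows how to obtain trees from level sets. Section 3 proves the main theorem. Section 4 treats Ohmic resistors and SVM. Section 5 proves the lower bound on hypercubes.

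## 2 Nonlinear Networks and Trees

A *cost function* is a lower semicontinuous convex function $h:[0,\infty)\to[0,\infty]$ with $h(0)=0$ that is finite at some positive point and is not identically zero. Its conjugate $\Phi(t)=\sup_{s\ge0}\{st-h(s)\}$ is again a cost function.

A *network* is a connected simple graph $(V,E)$ with $n=|V|\ge2$ and a cost function $h_e$ on each edge. Let $\Phi_e$ be the conjugate of $h_e$, and let $A$ be the incidence matrix for some orientation. A *demand* with $k$ commodities is a map $\xi:V\to\mathbf R^k$ with $\sum_x\xi(x)=0$. Its cost is

$$W(\xi)=\min\Big\{\sum_{e\in E}h_e(\|\zeta(e)\|_1)\ \Big|\ \zeta:E\to\mathbf R^k,\ A\zeta=\xi\Big\}.$$

For a *potential* $f:V\to\mathbf R^k$, put

$$|\nabla f|(xy)=\|f(x)-f(y)\|_\infty,\qquad \mathcal E(f)=\sum_{e\in E}\Phi_e(|\nabla f|(e)).$$

Each $\Phi_e$ is finite near zero, so Fenchel duality [20, Theorem 16.3] gives

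$$W(\xi)=\sup_f\{\langle\xi,f\rangle-\mathcal E(f)\}.\tag{2.1}$$

A family of sets is *laminar* if any two members are nested or disjoint. A *tree network* $T$ on $V$ is a laminar family of nonempty proper subsets $S\subset V$, each with a cost function $h_S$. The nodes of the tree are these sets and the root $V$, and each vertex is placed at the smallest node containing it. The edge above $S$ must carry $\xi(S)=\sum_{x\in S}\xi(x)$. Hence the cost of a demand is

$$W_T(\xi)=\sum_S h_S(\|\xi(S)\|_1).$$

Repeated sets are allowed, since their cost functions can be added. We call $T$ a *tree relaxation* if $W_T(\xi)\le W(\xi)$ for all $k$ and all demands $\xi$.

**Lemma 2.1.** *Let $(\psi_u)_{u\in U}$ be finitely many nonnegative functions on $V$ whose level sets $\{\psi_u>y\}$, $y\ge0$, together form a laminar family. For $I\subseteq U$ put $\delta_I=\sum_{u\in I}|\nabla\psi_u|$, and let $\delta=\delta_U$. There is a tree relaxation $T$ such that*

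$$\Big\langle\xi,\sum_{u\in I}z_u\psi_u\Big\rangle\le W_T(\xi)+\sum_{e:\,\delta_I(e)>0}\frac{\delta_I(e)}{\delta(e)}\,\Phi_e(\delta(e))\tag{2.2}$$

*for all demands $\xi$, all $I\subseteq U$ and all $z_u\in[-1,1]^k$.*

*Proof.* Write each $\psi_u$ as a constant plus $\sum_S\lambda_S\mathbf 1_S$, where $S$ runs over its nonempty proper level sets and $\lambda_S>0$. Keep separate copies of sets coming from different $u$. Let $\partial S$ be the set of edges leaving $S$, so that $\delta(e)=\sum_{S:\,e\in\partial S}\lambda_S$. Define $h_S$ as the conjugate of

$$\Phi_S(t)=\sum_{e\in\partial S}\frac{\lambda_S}{\delta(e)}\,\Phi_e\Big(\frac{\delta(e)}{\lambda_S}\,t\Big).\tag{2.3}$$

Jensen's inequality on each edge gives

$$\mathcal E\Big(\sum_S y_S\mathbf 1_S\Big)\le\sum_S\Phi_S(\|y_S\|_\infty)\qquad(y_S\in\mathbf R^k).\tag{2.4}$$

Substituting these potentials in (2.1) and maximizing over the $y_S$, we obtain $W\ge W_T$. Finally,

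$$\langle\xi(S),\lambda_Sz_u\rangle\le h_S(\|\xi(S)\|_1)+\Phi_S(\lambda_S).$$

Summing over the sets that come from $I$ gives (2.2). □

## 3 Tree Relaxations and Their Properties

### 3.1 Main Theorem

All implicit constants in this paper are absolute.

**Theorem 3.1.** *For every network on $n$ vertices and every budget $\beta>0$, there are $N=O(\log^6n)$ tree relaxations $T_1,\dots,T_N$ and a number $\alpha=O(\log^5n)$ such that*

$$\max_{1\le l\le N}W_{T_l}(\xi)\le\beta\quad\Longrightarrow\quad W(\xi/\alpha)\le\beta$$

*for every demand $\xi$ with any number of commodities.*

The proof is completed in Subsection 3.4.

As an example, let $h_e$ be linear up to a capacity and infinite beyond it. If one of the trees exceeds the budget, then $\xi$ has no feasible flow within the budget. Otherwise $\xi/\alpha$ has one. For homogeneous costs, the dependence on the budget disappears.

**Corollary 3.2.** *Let $1\le p\le\infty$ and $w:E\to\mathbf R_{>0}$. Let $\|\xi\|$ be the least $\ell_p$ norm of $(w(e)\|\zeta(e)\|_1)_{e\in E}$ subject to $A\zeta=\xi$. There are $O(\log^6n)$ weighted trees, with seminorms $\|\cdot\|_T$ defined in the same way, such that*

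$$\max_T\|\xi\|_T\le\|\xi\|\le O(\log^5n)\max_T\|\xi\|_T$$

*for all demands $\xi$.*

*Proof.* Take $\beta=1$ and $h_e(s)=(w(e)s)^p$. For $p=\infty$, interpret this as $0$ on $[0,1/w(e)]$ and $\infty$ elsewhere. The trees of Theorem 3.1 are defined by (2.3), which gives cost functions of the same form. The claim follows by homogeneity. □

**Remark 3.3.** A laminar family has fewer than $2n$ distinct members. Hence all the values $W_{T_l}(\xi)$ are obtained with $O(kn\log^6n)$ arithmetic operations and evaluations of the univariate functions $h_S$.

**Remark 3.4.** For $k=1$, the function $W$ is M-convex in continuous variables, and $W_T$ is laminar convex [17]. Theorem 3.1 thus relates two basic classes of discrete convex analysis. Each positive sublevel set of $W$ is, up to a polylogarithmic dilation, an intersection of polylogarithmically many laminar ones.

### 3.2 A Grid of Metrics

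Dividing all costs by $\beta$, we may assume $\beta=1$. Let $t_e=\max\{t\mid\Phi_e(t)\le1\}$, which is positive and finite. By convexity,

$$\Phi_e(t)\le t/t_e\qquad(0\le t\le t_e).\tag{3.1}$$

Put

$$H=\lceil\log_2(4n)\rceil,\quad D=Hn,\quad J=\lceil\log_2(24Hn^2)\rceil,\quad P=\lceil\log_2(4Dn^2)\rceil,\quad R=8H.$$

All of these except $D$ are $O(\log n)$. Choose integers $i_0<i_1$ with

$$48JDn^2\,2^{i_0}\le\min_et_e,\qquad 2^{i_1}>\max_et_e.\tag{3.2}$$

The difference $i_1-i_0$ will not enter any bound.

Write $\lfloor t\rfloor_i=\min\{D,\lfloor t/2^i\rfloor\}$. Then

$$\sum_{i\in\mathbf Z}\Phi_e(2^i\lfloor t\rfloor_i)\le2H\,\Phi_e(t)\qquad(0\le t\le t_e).\tag{3.3}$$

Indeed, the terms with $2^i>t$ vanish. At most $\log_2D+1$ terms have $t/D<2^i\le t$, and each is at most $\Phi_e(t)$. Each remaining term is at most $(2^iD/t)\Phi_e(t)$, so these sum to at most $2\Phi_e(t)$. Finally, $\log_2D+3\le2H$.

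A *site* is a pair $a=(i,j)$ of integers with $i_0\le i\le i_1$ and $1\le j\le J$. We call $i$ its *scale* and $j$ its *level*. We write $a'\sim a$ if both coordinates differ by at most one; this includes $a'=a$.

A *configuration* assigns to every site $a=(i,j)$ integer edge lengths $0\le\ell_a(e)\le\lfloor t_e\rfloor_i$. Let $d_a$ be the shortest-path pseudometric of $\ell_a$, and define

$$\varepsilon_a(e)=\Phi_e(2^i\ell_a(e)),\qquad \varepsilon_a=\sum_e\varepsilon_a(e),\qquad \nu_a(x)=200H\cdot\mathbf 1_{\{j=1\}}+\sum_{a'\sim a}\sum_{e\ni x}\varepsilon_{a'}(e).$$

Let $w(d)=\max\{0,2^{H-d/n}-1\}$. This function is nonincreasing, vanishes for $d\ge D$, and has $w(0)\ge2n$. Put

$$Z_a(x)=\sum_{y\in V}w(d_a(x,y)),\qquad u_a(x)=\ln\frac{Z_a(x)}{w(0)}\in[0,H].$$

There are finitely many configurations. We fix one that minimizes

$$F=\sum_{a=(i,j)}2^j\Big(\varepsilon_a+\frac1H\sum_x\nu_a(x)u_a(x)\Big).\tag{3.4}$$

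**Remark 3.5.** Logarithms of exponentially weighted neighborhood sizes are used in hop-constrained expander decomposition [10]. Weighting vertices by the boundaries of nearby levels is familiar from expander hierarchies [8], [14]. Formula (3.4) combines these ideas over all scales and levels.

**Lemma 3.6.** *We have $\sum_i\varepsilon_{(i,J)}\le1$.*

*Proof.* By (3.3) with $t=t_e$, we have $\sum_i\varepsilon_{(i,1)}\le2H|E|\le Hn^2$. Now set all lengths at levels $j\ge2$ to zero. The terms of $F$ with $j=1$ do not increase, and those with $j\ge3$ vanish. Those with $j=2$ sum to at most

$$2^2\cdot3\cdot2\sum_i\varepsilon_{(i,1)}\le24Hn^2.$$

Minimality therefore gives $2^J\sum_i\varepsilon_{(i,J)}\le24Hn^2$. □

Let $f$ be a potential with $\mathcal E(f)\le1$. Then $|\nabla f|(e)\le t_e$ for all $e$. By (3.3), the numbers

$$b_i=\sum_e\Phi_e\big(2^i\lfloor|\nabla f|(e)\rfloor_i\big)\quad\text{satisfy}\quad b_i\le1,\qquad\sum_ib_i\le2H.\tag{3.5}$$

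At a site $a=(i,j)$, say that $y$ is *far from* $x$ if $\|f(x)-f(y)\|_\infty>2D\,2^i$. Call $x$ *bad at $a$* if the vertices far from $x$ contribute at least $Z_a(x)/8$ to the sum $Z_a(x)$. Otherwise call $x$ *good at $a$*.

**Lemma 3.7.** *For every site $a=(i,j)$ the following hold.*

(1) *The sum of $\nu_a(x)$ over the vertices bad at $a$ is at most $176Hb_i$. In particular, no vertex is bad at a site of level $1$.*

(2) *If $x,x'$ are good at $a$ and $d_a(x,x')\le n$, then $\|f(x)-f(x')\|_\infty\le4D\,2^i$.*

*Proof.* (1) Replace $\ell_a(e)$ by $\max\{\ell_a(e),\lfloor|\nabla f|(e)\rfloor_i\}$ for every $e$. This gives another configuration.

If $y$ is far from $x$, every simple path between them now has length at least $D$. Indeed, either it contains an edge of length $D$, or rounding loses less than $n\le D$ from a total exceeding $2D$. Thus $u_a$ increases nowhere, and it decreases by at least $\ln(8/7)\ge1/8$ at each bad vertex.

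On the other hand, $\varepsilon_a$ increases by at most $b_i$. For each $a'\sim a$, the function $\nu_{a'}$ increases by at most $2b_i$ in total. The weights $2^{j'}$ of these sites sum to at most $\frac{21}{2}2^j$. Minimality of $F$ gives

$$0\le b_i+21b_i-\frac1{8H}\sum_{x\text{ bad}}\nu_a(x),$$

which is the required bound. At level $1$ we have $\nu_a(x)\ge200H>176Hb_i$ for every $x$.

(2) Put $w_y=w(d_a(x,y))$, $w'_y=w(d_a(x',y))$ and $Z=\max\{Z_a(x),Z_a(x')\}\ge2n$. The numbers $w_y+1$ and $w'_y+1$ are within a factor $2$ of each other. Hence

$$\sum_y\min\{w_y,w'_y\}\ge\frac12\sum_y\big(\max\{w_y,w'_y\}-1\big)\ge\frac{Z-n}2\ge\frac Z4.$$

The vertices far from $x$ contribute less than $Z/8$ to the left side, and so do those far from $x'$. Therefore some vertex is far from neither. □

### 3.3 Construction of the Trees

The construction in this subsection does not depend on a potential, a demand, or $k$.

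We use the following consequence of [16, Lemma 3.1]. Every pseudometric on $n$ points has, for each $\Delta>0$, a random partition into sets of diameter at most $\Delta$ such that each ball of radius $\Delta/(64H)$ lies in one part with probability at least $3/4$.

**Lemma 3.8.** *For each site $a$ there are partitions $\mathcal P_{a,1},\dots,\mathcal P_{a,R}$ of $V$ into sets of $d_a$-diameter at most $n$, and functions $\chi_{a,q,B}:V\to[0,2]$ for $B\in\mathcal P_{a,q}$, such that $\chi_{a,q,B}$ vanishes outside $B$ and*

$$\frac1R\sum_{q,B}\chi_{a,q,B}=1,\qquad|\nabla\chi_{a,q,B}|(e)\le\frac{384H}{n}\,\ell_a(e).$$

*Proof.* Take $R$ independent partitions as above with $\Delta=n$, and put $\rho=n/(64H)$. By Hoeffding's inequality, a given ball of radius $\rho$ is cut by more than half of them with probability at most $e^{-R/8}<1/n$. Fix an outcome in which this happens for no ball.

Let $\sigma_{q,B}(x)=\min\{1,d_a(x,V\setminus B)/\rho\}$, with value $1$ if $B=V$. Each $\sigma_{q,B}$ is $(1/\rho)$-Lipschitz for $d_a$, and so is $\sum_B\sigma_{q,B}$. Hence $\bar\sigma=R^{-1}\sum_{q,B}\sigma_{q,B}$ is $(1/\rho)$-Lipschitz, with values in $[1/2,1]$. The functions $\chi_{a,q,B}=\sigma_{q,B}/\bar\sigma$ are $(6/\rho)$-Lipschitz and have the required properties. □

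For $i_0\le i<i_1$ and $1\le j\le J$, the *cell* $C_{ij}$ is the set of sites in $\{i,i+1\}\times\{j,j+1\}$. It has four corners if $j<J$ and two if $j=J$.

We build one tree for each triple $(j,s,\mathbf q)$. Here $1\le j\le J$, $s$ is a residue modulo $P$, and $\mathbf q$ assigns a number in $\{1,\dots,R\}$ to each corner position. There are at most $JPR^4=O(\log^6n)$ triples.

Fix a triple, and put $\theta=n/(128\cdot384H)$. For each cell $C_{ij}$ with $i\equiv s\pmod P$, and each choice $\mathbf B=(B_a)_{a\in C_{ij}}$ of parts $B_a\in\mathcal P_{a,q_a}$, define

$$\psi_{i,\mathbf B}=\theta\,2^i\prod_{a\in C_{ij}}\chi_{a,q_a,B_a}.\tag{3.6}$$

For fixed $i$, these functions have disjoint supports and are at most $D\,2^i$. At most two of them vary on a given edge, so Lemma 3.8 gives

$$\sum_{\mathbf B}|\nabla\psi_{i,\mathbf B}|(e)\le\tfrac12\,2^i\max_{a\in C_{ij}}\ell_a(e)\le\tfrac12t_e.\tag{3.7}$$

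Split each $\psi_{i,\mathbf B}$ into its restrictions to the connected components of the graph $(V,\{e\mid t_e<2^{i+P}\})$, extended by zero. Call the resulting functions the *pieces of scale $i$*.

If $t_e<2^i$, then $\ell_a(e)=0$ for all $a\in C_{ij}$, and no piece of scale $i$ varies on $e$. Consequently, each piece is constant on the support of every piece of smaller scale. Pieces of equal scale have disjoint supports. The level sets of all pieces therefore form a laminar family. Let $T(j,s,\mathbf q)$ be the tree relaxation that Lemma 2.1 provides.

**Lemma 3.9.** *Let $T=T(j,s,\mathbf q)$, and let $g=\sum_{i\equiv s}\sum_{\mathbf B}z_{i,\mathbf B}\psi_{i,\mathbf B}$ with $z_{i,\mathbf B}\in[-1,1]^k$. Let $E_i$ be the set of edges that meet the support of some $\psi_{i,\mathbf B}$ with $z_{i,\mathbf B}\ne0$. Then every demand satisfies*

$$\langle\xi,g\rangle\le W_T(\xi)+1+\sum_{i\equiv s}\ \sum_{e\in E_i}\ \sum_{a\in C_{ij}}\varepsilon_a(e).$$

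*Proof.* Apply (2.2), with $I$ the set of pieces having nonzero coefficients. Fix an edge $e$, and let $i\equiv s$ be the integer with $2^i\le t_e<2^{i+P}$.

Scales above $i$ contribute nothing to $\delta(e)$. At scale $i$ the splitting does not separate the ends of $e$, so the contribution $\delta_0$ of that scale obeys (3.7). We put $\delta_0=0$ if $i$ is out of range. The scales below $i$ contribute at most

$$\sum_{i'\le i-P}2D\,2^{i'}\le4D\,2^{-P}t_e\le t_e/n^2.$$

In particular, $\delta(e)\le t_e$.

If no piece of scale $i$ in $I$ varies on $e$, then $\delta_I(e)\le t_e/n^2$. By (3.1), the term of $e$ in (2.2) is then at most $n^{-2}$. Otherwise $e\in E_i$, and its term is at most

$$\Phi_e(\delta(e))\le\tfrac12\Phi_e(2\delta_0)+\tfrac12\Phi_e(2t_e/n^2)\le\sum_{a\in C_{ij}}\varepsilon_a(e)+n^{-2}.$$

Summing over the edges proves the claim. □

### 3.4 Proof of Theorem 3.1

Suppose that $W_T(\xi)\le1$ for all the trees just constructed. Put

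$$M=\sup\{\langle\xi,f\rangle\mid\mathcal E(f)\le1\}.$$

This is finite, because the graph is connected and the $t_e$ are finite. It suffices to prove $M\le\alpha$ with $\alpha=O(H^5)$. Indeed, convexity then gives $\langle\xi/\alpha,f\rangle\le\max\{1,\mathcal E(f)\}$ for every $f$, and (2.1) yields $W(\xi/\alpha)\le1$.

Fix $f$ with $\mathcal E(f)\le1$. In every part of every partition $\mathcal P_{a,q}$, choose a *center*, taking a vertex good at $a$ whenever the part contains one.

Given $x\in V$, choose a pair $(q_a,B_a)$ independently at each site $a$, with probability $\chi_{a,q_a,B_a}(x)/R$. Let $v_a$ be the value of $f$ at the center of $B_a$, and put $v_{i,0}=f(x)$. We write $\mathbf E_x$ for expectation under this choice.

Let $[v]_i$ be the vector $v$ with each coordinate truncated to $[-12D\,2^i,\,12D\,2^i]$. Define the truncated increments

$$\omega_{ij}=[v_{i,j}-v_{i,j+1}]_i,\qquad\eta_{ij}=[v_{i,j}-v_{i+1,j}]_i.$$

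For $i_0\le i<i_1$, define

$$\kappa_{ij}=\omega_{i+1,j}-\omega_{ij}+\eta_{ij}-\eta_{i,j+1}\quad(0\le j<J),\qquad\kappa_{iJ}=\eta_{iJ}.$$

For $j\ge1$, the vector $\kappa_{ij}$ is a function of the choices at the sites of $C_{ij}$ alone, and

$$\|\kappa_{ij}\|_\infty\le60D\,2^i.\tag{3.8}$$

For $j<J$, it is a circulation around a square, and it vanishes when no truncation takes effect.

Suppose that $1\le j<J$ and that some $y\in\bigcap_{a\in C_{ij}}B_a$ is good at all four sites. By Lemma 3.7(2), the two values $v_a$ at scale $i$ are within $4D\,2^i$ of $f(y)$, and the two at scale $i+1$ are within $8D\,2^i$ of $f(y)$. So no truncation takes effect. Thus, for $1\le j<J$,

$$\kappa_{ij}\ne0\ \Longrightarrow\ \text{every vertex of }\bigcap_{a\in C_{ij}}B_a\text{ is bad at some site of }C_{ij}.\tag{3.9}$$

The same argument with $y=x$ gives $\kappa_{i0}=0$, because no vertex is bad at level $1$.

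Now sum all the $\kappa_{ij}$. The interior increments cancel and $\eta_{i0}=0$, so

$$\sum_{i=i_0}^{i_1-1}\sum_{j=1}^J\kappa_{ij}=\sum_{j=0}^{J-1}\omega_{i_1,j}-\sum_{j=0}^{J-1}\omega_{i_0,j}.$$

By (3.2), any two values of $f$ differ by at most $n2^{i_1}$. Hence the first sum on the right equals $f(x)-v_{i_1,J}$. All lengths at scale $i_1$ are zero, so $\mathbf E_xv_{i_1,J}$ does not depend on $x$. Taking expectations, we obtain

$$f(x)=\text{const}+f_0(x)+\sum_{j=1}^J\sum_{i=i_0}^{i_1-1}\mathbf E_x\kappa_{ij},\qquad\|f_0(x)\|_\infty\le12JD\,2^{i_0}.\tag{3.10}$$

By (3.1) and (3.2), we have $\mathcal E(2f_0)\le1$. Therefore $\langle\xi,f_0\rangle\le M/2$.

Put $\Lambda=60D/\theta=O(H^2)$. For each triple $(j,s,\mathbf q)$, let $g_{j,s,\mathbf q}$ be the function of Lemma 3.9 with coefficients

$$z_{i,\mathbf B}=\frac{\kappa_{ij}(\mathbf q,\mathbf B)}{60D\,2^i}.$$

These lie in $[-1,1]^k$ by (3.8). By independence and (3.6), the double sum in (3.10) equals

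$$\Lambda\sum_{j,s}\ \operatorname*{avg}_{\mathbf q}\ g_{j,s,\mathbf q}(x).$$

It remains to bound the last term in Lemma 3.9. Let $j<J$. By (3.9), each edge of $E_i$ has an end that is bad at some site of $C_{ij}$. Any two sites of a cell are related by $\sim$, so Lemma 3.7(1) gives

$$\sum_{e\in E_i}\sum_{a\in C_{ij}}\varepsilon_a(e)\le\sum_{a\in C_{ij}}\ \sum_{x\text{ bad at }a}\nu_a(x)\le352H(b_i+b_{i+1}).$$

This bound does not depend on $\mathbf q$, and its sum over all $i$ is at most $1408H^2$ by (3.5). For $j=J$ we use the bound $\varepsilon_{(i,J)}+\varepsilon_{(i+1,J)}$, whose sum over $i$ is at most $2$ by Lemma 3.6. Lemma 3.9 now yields

$$\langle\xi,f\rangle\le M/2+\Lambda J(2P+1408H^2).$$

Taking the supremum over $f$, we conclude that $M\le2\Lambda J(2P+1408H^2)=O(H^5)$. □

## 4 SVM Kernel by Trees

### 4.1 Approximation of the Electric Network Kernel

From now on $k=1$ and $h_e(s)=r_es^2/2$, where $r_e>0$ is a resistance. Put

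$$Q(f,g)=\sum_{xy\in E}\frac{(f(x)-f(y))(g(x)-g(y))}{r_{xy}},\qquad Q(f)=Q(f,f).$$

The electric network kernel $K$ of [12] is the inverse of the node admittance matrix grounded at a root, extended by zero at the root. On demands it satisfies

$$\xi^\top K\xi=2W(\xi)=\max_f\{2\langle\xi,f\rangle-Q(f)\}.\tag{4.1}$$

A tree with resistances $r_S$ has the *tree kernel* $K_T=\sum_Sr_S\mathbf 1_S\mathbf 1_S^\top$. Its $(x,y)$ entry is the resistance from the root to the lowest common ancestor of $x$ and $y$.

We write $K'\preceq K''$ if $\xi^\top K'\xi\le\xi^\top K''\xi$ for all demands. Only these values enter the SVM problem, since its variables sum to zero.

**Theorem 4.1.** *For every resistive network on $n$ vertices there are $N=O(\log^2n)$ tree kernels $K_1,\dots,K_N\preceq K$ whose average $\bar K$ satisfies*

$$\bar K\preceq K\preceq\tau\bar K,\qquad\tau=O(\log n).$$

The proof is given in Subsection 4.3.

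**Corollary 4.2.** *For every training set of distinct vertices containing both labels, the hard margins satisfy $\gamma(K)/\sqrt\tau\le\gamma(\bar K)\le\gamma(K)$.*

*Proof.* Let $\eta$ be the label vector. The number $-1/(2\gamma(K)^2)$ is the minimum of $\frac12\xi^\top K\xi-\langle\eta,\xi\rangle$ over the cone of demands that are supported on the training set and satisfy $\eta(x)\xi(x)\ge0$. This minimum is monotone in $K$, and it is divided by $\tau$ when $K$ is multiplied by $\tau$. □

**Remark 4.3.** The trees do not depend on the labels. They occupy $O(n\log^2n)$ words, and an entry of $\bar K$ requires $O(\log^2n)$ lowest-common-ancestor queries.

### 4.2 Localized Functions from Heat Flow

An *atom* $a$ is a pair of functions $\psi_a,\chi_a:V\to[0,1]$ such that $\psi_a$ is nonconstant and $\chi_a=1$ on the support of $\psi_a$. Let $U_a$ be the support of $\chi_a$, and put $q_a=Q(\psi_a)+Q(\chi_a)$.

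Atoms play the part of the hat functions in multilevel preconditioning [3]. We obtain them from the heat kernel by dyadic truncation, as in [1]. Entropy dissipation for a freely chosen vertex measure was used in [9] to bound the localization of electrical flows.

**Proposition 4.4.** *There are finitely many atoms with weights $\mu_a>0$ such that*

$$K\preceq\sum_a\frac{\mu_a}{q_a}\psi_a\psi_a^\top,\qquad\sum_{a:\,x\in U_a}\mu_a\le49\ln n\quad(x\in V).\tag{4.2}$$

*Proof.* Call $\sum_a\mu_a\mathbf 1_{U_a}$ the *load* of a weighted family. Let $\mathcal C$ be the convex set of loads of finite families that satisfy the first condition. We first show that, for every positive probability vector $m$ on $V$, some $y\in\mathcal C$ has $\langle m,y\rangle\le48\ln n$.

Let $L$ be the matrix of $Q$. For $z\in V$, let $p_t^z$ solve

$$m(x)\,\partial_tp_t^z(x)=-(Lp_t^z)(x),\qquad p_0^z=\mathbf 1_{\{z\}}/m(z).$$

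For $t>0$ this function is positive and has $m$-mean $1$, and it tends to $1$ as $t\to\infty$. Expansion in an $m$-orthonormal basis of eigenfunctions gives

$$\xi^\top K\xi=2\int_0^\infty\sum_zm(z)\langle\xi,p_t^z\rangle^2\,dt.\tag{4.3}$$

The derivative of $\sum_xm(x)p_t^z(x)\ln p_t^z(x)$ is $-Q(p_t^z,\ln p_t^z)$. Therefore

$$\int_0^\infty\sum_zm(z)\,Q(p_t^z,\ln p_t^z)\,dt=\sum_zm(z)\ln\frac1{m(z)}\le\ln n.\tag{4.4}$$

For $p=p_t^z$ and $l\in\mathbf Z$, put $\psi_l=\min\{1,\max\{0,2^{-l}p-1\}\}$. Then $p=\sum_l2^l\psi_l$. For each of the finitely many $l$ with $\psi_l$ nonconstant, the pair $(\psi_l,\psi_{l-1})$ is an atom with $U_l=\{p>2^{l-1}\}$. Since $\sum_l2^lm(U_l)\le4$, the Cauchy–Schwarz inequality gives

$$\langle\xi,p\rangle^2\le4\sum_l\frac{2^l}{m(U_l)}\langle\xi,\psi_l\rangle^2.\tag{4.5}$$

Consider an edge at whose ends $p$ has values $p'\le p''$, and let $\lambda_l$ be the length of $[p',p'']\cap[2^l,2^{l+1}]$. On this edge,

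$$\sum_l2^l|\nabla\psi_l|^2=\sum_l\frac{\lambda_l^2}{2^l}\le(p''-p')\sum_l\frac{\lambda_l}{2^l}\le2(p''-p')\ln\frac{p''}{p'}.$$

It follows that $\sum_l2^lq_l\le3\sum_{l\in\mathbf Z}2^lQ(\psi_l)\le6Q(p,\ln p)$.

Give the atom indexed by $(t,z,l)$ the weight $8m(z)2^lq_l\,dt/m(U_l)$. The first condition of (4.2) follows from (4.3) and (4.5). By (4.4), the load has $m$-mean at most $48\ln n$. In finite dimension, an integral of elements of a convex cone lies in that cone. So finitely many atoms give the same quadratic form on demands and the same load. This proves our first claim.

Suppose now that $\mathcal C$ misses the convex set $\{y\mid y(x)<49\ln n\text{ for all }x\}$. Separation gives a probability vector $m$ with $\langle m,y\rangle\ge49\ln n$ on $\mathcal C$. The positive probability vector $m'=0.99m+0.01/n$ then satisfies $\langle m',y\rangle>48\ln n$ on $\mathcal C$, a contradiction. □

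### 4.3 Proof of Theorem 4.1

**Lemma 4.5.** *Let $\varphi_1,\varphi_2,\dots$ be nonnegative nonconstant functions on $V$ with disjoint supports. There is a tree kernel $K_T$ with*

$$\frac12\sum_b\frac{\varphi_b\varphi_b^\top}{Q(\varphi_b)}\preceq K_T\preceq K.$$

*Proof.* Apply (2.3) to each $\varphi_b$ separately. This gives $\Phi_S(t)=t^2/(2r_S)$ on its level sets, with $\sum_S\lambda_S^2/r_S=Q(\varphi_b)$. By Cauchy–Schwarz,

$$\langle\xi,\varphi_b\rangle^2\le Q(\varphi_b)\sum_Sr_S\,\xi(S)^2.$$

The level sets of all the $\varphi_b$ form a laminar family. Let $K_T=\frac12\sum_Sr_S\mathbf 1_S\mathbf 1_S^\top$, summed over this family. The first inequality follows.

Each edge meets at most two supports, so (2.4) gives $Q(\sum_Sy_S\mathbf 1_S)\le2\sum_Sy_S^2/r_S$. Taking $y_S=r_S\xi(S)/2$ in (4.1) proves the second inequality. □

Take the atoms of Proposition 4.4, and put $s=49\ln n$. Let $Q_b(\chi)$ be the part of $Q(\chi)$ that comes from edges meeting $U_b$. The atoms can be ordered so that

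$$\sum_{a<b}\mu_aQ_b(\chi_a)\le2s\,q_b\quad\text{for every }b.\tag{4.6}$$

Indeed, in any nonempty subfamily, (4.2) gives

$$\sum_b\mu_b\sum_a\mu_aQ_b(\chi_a)\le2s\sum_a\mu_aQ(\chi_a)\le2s\sum_b\mu_bq_b.$$

So some member $b$ has $\sum_a\mu_aQ_b(\chi_a)\le2sq_b$. Place it last and repeat.

Select each atom independently with probability $\pi_a=\mu_a/(4s)$, and let $I_a$ be the indicator of selection. Define

$$Y_b=\prod_{a<b}(1-I_a\chi_a),\qquad\varphi_b=\psi_b\,\frac{Y_b}{\mathbf EY_b}.$$

Here $\mathbf EY_b\ge1-\sum_a\pi_a\chi_a\ge3/4$. The function $\varphi_b$ is independent of $I_b$ and has mean $\psi_b$. If $a<b$ and $I_a=1$, then $Y_b$ vanishes on the support of $\psi_a$. Hence the selected $\varphi_b$ have disjoint supports.

On any edge, the atoms with $|\nabla\chi_a|\ne0$ have total probability at most $1/2$. Since $|\nabla Y_b|\le\sum_{a<b}I_a|\nabla\chi_a|$, we obtain

$$|\nabla\mathbf EY_b|^2\le\mathbf E|\nabla Y_b|^2\le\frac32\sum_{a<b}\pi_a|\nabla\chi_a|^2.$$

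Moreover $|\nabla\varphi_b|\le2(|\nabla\psi_b|+|\nabla Y_b|+|\nabla\mathbf EY_b|)$, and $|\nabla\varphi_b|=0$ on edges that miss $U_b$. By (4.6),

$$\mathbf EQ(\varphi_b)\le12\Big(Q(\psi_b)+3\sum_{a<b}\pi_aQ_b(\chi_a)\Big)\le30q_b.$$

Apply Lemma 4.5 to the selected nonconstant $\varphi_b$. We get a random tree kernel $K_T\preceq K$. By Cauchy–Schwarz and (4.2), with $0/0$ read as $0$,

$$\mathbf E\,\xi^\top K_T\xi\ge\frac12\sum_b\pi_b\,\mathbf E\frac{\langle\xi,\varphi_b\rangle^2}{Q(\varphi_b)}\ge\frac12\sum_b\pi_b\frac{\langle\xi,\psi_b\rangle^2}{30q_b}\ge\frac{\xi^\top K\xi}{240s}.$$

Finally we use the matrix Chernoff bound [22]. Suppose that independent positive semidefinite matrices of order $d$ have norm at most $1$, and that their expected sum has least eigenvalue at least $\mu$. Then their sum has least eigenvalue at least $\mu/2$, except with probability at most $de^{-\mu/8}$.

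Apply this to $N=\lceil1920\,s\ln n\rceil$ independent copies of $K_T$, on the $(n-1)$-dimensional space of demands with inner product $K$. Here $\mu=N/(240s)\ge8\ln n$. With positive probability, the average $\bar K$ satisfies $K\preceq480s\,\bar K$. □

## 5 Lower Bound on Hypercubes

### 5.1 Optimality of the Logarithmic Factor

The factor in Theorem 4.1 cannot be improved by using more trees.

**Theorem 5.1.** *Let $K$ be the electric network kernel of the $d$-dimensional hypercube with unit resistances, where $d\ge2$ and $n=2^d$. If $\bar K$ is a convex combination of tree kernels $K_T\preceq K$ and $K\preceq\tau\bar K$, then $\tau=\Omega(\log n)$.*

**Remark 5.2.** Suppose that $N$ arbitrary tree kernels satisfy $K\preceq\sum_lK_l\preceq\tau K$ on the hypercube. Applying the theorem to the kernels $K_l/\tau$ gives $N\tau=\Omega(\log n)$. In particular, the number of trees and the loss in Corollary 3.2 cannot both be bounded. We do not claim that the exponents $5$ and $6$ in Theorem 3.1 are optimal.

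### 5.2 Proof of Theorem 5.1

Let $m$ be the uniform probability on $\{0,1\}^d$. Write $\hat g(X)$, for $X\subseteq\{1,\dots,d\}$, for the Walsh coefficients of $g$ with respect to $m$. The character indexed by $X$ has Laplacian eigenvalue $2|X|$ [12, Lemma 5.3]. Hence, with $\rho_S=2^{d+1}r_S$, the relation $K_T\preceq K$ says that

$$\sum_S\rho_S\,(\mathbf E_m[g\mathbf 1_S])^2\le\sum_{X\ne\emptyset}\frac{\hat g(X)^2}{|X|}\qquad\text{whenever }\mathbf E_mg=0.\tag{5.1}$$

We shall sum each side over the characters $g$ of degree two. The right side gives $d(d-1)/4$. It suffices to show that the left side gives $O(d)$ for every tree satisfying (5.1).

The sets with $m(S)>1/2$ form a chain. Replacing them by their complements preserves laminarity and (5.1). So we may assume that $l_S=\log_2(1/m(S))$ lies in $[1,d]$ for all $S$.

The small-set expansion theorem [18, Section 9.5] states that

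$$\sum_Xt^{|X|}\,\hat{\mathbf 1}_S(X)^2\le m(S)^{2/(1+t)}\qquad(0\le t\le1).$$

Taking $t=1/l_S$ and using $2/(1+t)\ge2-2t$, we get

$$\sum_{|X|=2}\hat{\mathbf 1}_S(X)^2\le4\,l_S^2\,m(S)^2.\tag{5.2}$$

Taking $t=1/3$ for the degrees up to $l_S/4$, and using Parseval's identity for the others, we get

$$\sum_{X\ne\emptyset}\frac{\hat{\mathbf 1}_S(X)^2}{|X|}\le m(S)\Big(\big(\tfrac34\big)^{l_S/4}+\frac4{l_S}\Big)=O\Big(\frac{m(S)}{l_S}\Big).\tag{5.3}$$

Now put $g=\mathbf 1_S-m(S)$ in (5.1). For $S'\subseteq S$ we have $\mathbf E_m[g\mathbf 1_{S'}]\ge m(S')/2$. Thus (5.3) gives

$$\sum_{S'\subseteq S}\rho_{S'}m(S')^2=O(m(S)/l_S).$$

For an integer $l\ge1$, the maximal sets with $l_S\ge l$ are disjoint. Summing over them yields

$$\sum_{S:\,l_S\ge l}\rho_Sm(S)^2=O(1/l).$$

Since $l_S^2\le8\sum_{1\le l\le l_S}l$, we conclude from (5.2) that

$$\sum_{|X|=2}\sum_S\rho_S\,\hat{\mathbf 1}_S(X)^2\le32\sum_{l=1}^d\ l\sum_{S:\,l_S\ge l}\rho_Sm(S)^2=O(d).$$

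This proves Theorem 5.1. □
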